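# Quadratic versus Exponential Worst-Case Synchronization Time for Stochastic Pulse-Coupled Oscillators on Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javed, Poveda and Chen proved that stochastic binary vertex-triggering synchronizes pulse-coupled oscillators almost surely on every rooted digraph. They also observed numerically that, among piecewise linear phase update rules of slope $m\in[0,1/2]$, the binary rule $m=0$ is the fastest. We prove a worst-case form of this observation on their cycle and $d$-regular digraphs, where each of $N$ agents on a ring signals the next $d$. Fix $d$, the triggering probability and the synchronization tolerance. From phases equally spaced in ring order, every such rule needs expected time at least $cN^2e^{cmN}$. The worst-case expected time is $\Theta(N^2)$ for $m=0$ and $e^{\Theta(N)}$ for each fixed $m\in(0,1/2]$. On the cycle, the expected time from the equally spaced state is at most $CN^2e^{CmN}$, so it is polynomial exactly when $m=O(\log N/N)$. The exponential lower bound extends to every fixed rule that maps $0$ to $0$ and is $C^2$ near $0$ with slope in $(0,1)$.

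## I. Introduction

We study how long $N$ identical pulse-coupled oscillators (PCOs), or agents, take to synchronize when their pulses are sent at random. Time is measured in periods. The state of agent $i$ obeys

$$\tau_i\in[0,1)\implies\dot\tau_i=1,\qquad \tau_i=1\implies\tau_i^+=0. \tag{1}$$

We say that the agent *fires* when it resets from $1$. At each firing it sends a pulse to all its out-neighbors with probability $p\in(0,1)$, and is otherwise *quiet*. An agent $j$ that receives a pulse applies a phase update rule $\tau_j^+=H(\tau_j)$. Our main example is the rule of slope $m$:

$$H_m(z)=\begin{cases}mz,&0\le z\le 1/2,\\ 1-m(1-z),&1/2<z\le1.\end{cases} \tag{2}$$

For $m=0$ this is the binary vertex-triggering algorithm of Javed, Poveda and Chen [1] with threshold $1/2$. They proved almost sure synchronization on every rooted digraph. They then compared the slopes $m\in[0,1/2]$ by simulation and found $m=0$ to be the fastest. Their test topologies include the cycle and the $d$-regular digraph with $d=5$, in which agent $i$ signals $i+1,\dots,i+d$ modulo $N$. On these digraphs, their theorem bounds the expected time of the binary rule by $\exp(O(N^3))$.

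We determine how far that bound can be improved, and what a change of slope does. For fixed $p$, $d$ and tolerance, the expected synchronization time is as follows.

| Rule | Out-degree | Initial state | Expected time |
|---|---|---|---|
| $H_0$ | any fixed $d$ | worst case | $\Theta(N^2)$ |
| $H_m$, fixed $m\in(0,1/2]$ | any fixed $d$ | worst case | $e^{\Theta(N)}$ |
| $H_m$, any $m=m(N)\in[0,1/2]$ | any fixed $d$ | $\tau_j=j/N$ | at least $cN^2e^{cmN}$ |
| $H_m$, any $m=m(N)\in[0,1/2]$ | $d=1$ | $\tau_j=j/N$ | at most $CN^2e^{CmN}$ |
| fixed $H$, $C^2$ near $0$, $H(0)=0$, $0<H'(0)<1$ | any fixed $d$ | $\tau_j=j/N$ | $e^{\Omega(N)}$ |

The closest work besides [1] is that of Klinglmayr and coauthors [2], [3]. They proved almost sure convergence under random pulse emission for rules with strictly increasing branches, and (2) with $m>0$ is a delay-free instance of their rule. Our lower bound shows that this guarantee cannot be strengthened to polynomial time. Almost sure synchronization is also known for binary edge-triggering [4], which coincides with vertex-triggering on the cycle, and for finite-state oscillators [5]. To our knowledge, no superpolynomial separation between the binary rule and the positive-slope rules has been proved before.

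States that wind around a ring are a classical obstacle to deterministic synchronization [6], [7]. For PCOs on cycles, Núñez, Wang and Doyle [8] analyzed them by writing the evolution of the phase gaps as a product of stochastic matrices. We start from the same description. Metastability of such states in the Kuramoto model with weak additive noise is studied in [9]. Here the randomness lies in the triggering, its strength is fixed, and $N$ grows.

Our method treats the gaps as the law of a particle in a random environment, as is done for the random average process [10]. We combine a Fourier energy with a two-particle distance to obtain an exponential Lyapunov function. The scale $m\asymp1/N$ is the one familiar from sticky random walks and their limiting flows [11]. Nonlinear rules are reduced to linear ones by an exponential change of variables in the spirit of the Cole–Hopf transformation. The binary upper bound adapts the coalescing-walk argument for the voter model [12] to interfaces with two different speeds.

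Section II fixes the model. Section III proves the lower bounds and Section IV the upper bounds. Section V concludes.

**Notations.** The parameters $p\in(0,1)$, $d\ge1$ and $\varepsilon\in(0,1/2)$ are fixed. Positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "large $N$" may depend on them and on any other quantity declared fixed. They do not depend on $N$, on the initial state, or on the slope $m$ when it ranges over an interval. Unnumbered constants may change from line to line.

## II. Preliminaries

### A. The Network and Its Solutions

The digraph $\mathcal G_{N,d}$ has vertex set $\mathbb Z_N$ and edges $(i,i+s)$ for $1\le s\le d$. It is called the $d$-regular digraph in [1], and $\mathcal G_{N,1}$ is the cycle. All results concern $\mathcal G_{N,d}$.

Each agent has its own sequence of independent Bernoulli$(p)$ *coins* and uses one per firing. Agents that are at $1$ at the same instant fire one after another.

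The binary rule of [1] allows either value $0$ or $1$ at $z=1/2$, whereas $H_0$ selects $0$. Since this rule only copies phases, the selection matters only if two initial states differ by exactly $1/2$.

### B. Convergence Notions

Identify $0$ with $1$, and let $V(\tau)$ be the length of a shortest arc containing all the states. Define the *sync-times*

$$\mathbf T_\varepsilon:=\inf\{t:V(\tau)\le\varepsilon\},\qquad \mathbf T_0:=\inf\{t:V(\tau)=0\}.$$

The comparison in [1] uses $\varepsilon=0.05$. We use three elementary facts about $H_m$ for $0\le m<1$.

- **(F1)** A pulse moves the receiver toward the sender along a shortest arc and multiplies their distance by $m$. Hence $V$ cannot increase once $V<1/2$.
- **(F2)** A pulse never increases a state in $[0,1/2]$. Hence successive firings of an agent are more than $1/2$ apart, and it fires at most twice in a closed interval of length $1$.
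- **(F3)** The state at the end of an instant does not depend on the order of the firings. Indeed, $H_m$ fixes $0$ and $1$. For $m>0$ no pulse causes a firing at the same instant. For $m=0$ the agents that fire are those reached from the agents at $1$ by chains of pulses through states above $1/2$. By (F1), the sync-times do not depend on the order either.

We also use the usual restart argument. If, from every relevant state, a goal is reached within time $t$ with probability at least $\alpha$, then it is reached in expected time at most $t/\alpha$.

### C. A Concentration Inequality

Let $X$ be a function of finitely many independent variables, and suppose that changing the $k$th variable changes $X$ by at most $b_k$. The bounded differences inequality [13], in its moment generating function form, states that

$$\mathbb E\,e^{\theta(X-\mathbb EX)}\le\exp\Big(\frac{\theta^2}{8}\sum_kb_k^2\Big),\qquad\theta\in\mathbb R. \tag{3}$$

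## III. Lower Bounds on the Sync-Time

### A. Ordered States and Main Results

**Definition 3.1.** A state is **ordered** if $\tau_{i+1}\le\tau_{i+2}\le\dots\le\tau_{i+N}=\tau_i=1$ for some agent $i$. Put $y_0:=0$ and $y_s:=\tau_{i+s}$. The **gaps** are $x_s:=y_s-y_{s-1}$, indexed by the **slots** $s=1,\dots,N$. The **splay state** is $\tau_j=j/N$, $j=1,\dots,N$.

The gaps form a probability vector, and $V=1-\max_sx_s$. In the splay state every gap is $1/N$.

**Theorem 3.1.** *Fix $\bar m\in(0,1)$. There is $c>0$ such that, for all large $N$ and all $m\in[0,\bar m]$, the network with rule $H_m$ started from the splay state satisfies*

$$\mathbb P\big(\mathbf T_\varepsilon\ge cN^2e^{cmN}\big)\ge1-\tfrac12e^{-cmN}.$$

The second result shows that the exponential bound depends only on the behavior of the rule near $0$.

**Theorem 3.2.** *Fix a rule $H:[0,1]\to[0,1]$ that is $C^2$ near $0$, with $H(0)=0$ and $0<H'(0)<1$. There is $c>0$ such that, for all large $N$ and every ordered initial state with all gaps in $(0,2/N]$,*

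$$\mathbb P\big(\mathbf T_\varepsilon\ge e^{cN}\big)\ge1-e^{-cN}.$$

The states that flow into those of Theorem 3.2 include an open set, so the slow behavior is not confined to a null set of initial conditions.

### B. The Linear Model

Starting from an ordered state, a *step* consists of the firing of agent $i$, followed by the flow, possibly of zero duration, until $\tau_{i-1}=1$. A *round* is $N$ consecutive steps.

A pulse replaces $y_s$ by $H(y_s)$ for $1\le s\le d$. Suppose $H$ is nondecreasing and $H(z)\le z$ on $[0,y_d]$. Then the step ends in an ordered state, with $i-1$ in place of $i$. A round of such steps lasts at least one unit of time, because its first agent must flow from $0$ to $1$ and is never advanced by a pulse.

For $H=H_m$ and $y_d\le1/2$, a step acts on the gaps in two stages.

1. If a pulse is sent, then $x_{d+1}$ gains $(1-m)(x_1+\dots+x_d)$, and $x_1,\dots,x_d$ are multiplied by $m$.
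2. The content of each slot $s$ moves to slot $s+1$ modulo $N$.

We call this recursion, continued forever with independent coins, the **linear model**. It describes the network with rule $H_m$ as long as all gaps are at most $1/(2d)$. Both theorems will follow from the next result.

**Proposition 3.3.** *Fix $\bar m,\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $N$ and all $m\in[0,\bar m]$. In the linear model started from equal gaps, with probability at least $1-\frac12e^{-cmN}$, no gap exceeds $\delta$ during the first $\lfloor cN^2e^{cmN}\rfloor+1$ rounds.*

To prove it, we introduce a *particle* that moves among the slots. If it is in a slot $s\le d$ and a pulse is sent, then with probability $1-m$ it moves to slot $d+2$. We call this a *shortcut* of length $d+1-s$. In all other cases it moves to slot $s+1$ modulo $N$.

If the particle starts with law $x$, its conditional law given the coins is the gap vector of the linear model. Different particles share the coins and make their other choices independently. Put $q:=p(1-m)$.

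**Lemma 3.4.** *Let $N\ge8d$ and $m\le\bar m$. There are $L\in[N-d,N]$ and $z_s\in[s,s+d]$ such that a particle that begins a round in slot $s$ ends it in a slot $s'$ with*

$$z_{s'}\equiv z_s+N+\Delta_s\pmod L,$$

*where $\Delta_s$ is a real random variable. Moreover:*

*(a) $\mathbb E\Delta_s=0$ and $|\Delta_s|\le2d$. For $d<s\le N-d$, the variance $\sigma^2$ of $\Delta_s$ does not depend on $s$, and $\sigma^2\ge c_1:=p(1-\bar m)(1-p)^d$.*

*(b) The conditional law of $\Delta_s$ given the coins depends on a fixed set of at most $3d$ coins. Each coin belongs to at most $3d$ of these sets.*

*(c) If $\Delta'_s$ belongs to a second particle started in slot $s$, then $\mathbb E|\Delta_s-\Delta'_s|\ge2pm(1-m)$.*

*(d) Throughout a round, every gap is at most $2d+1$ times the largest gap at its start.*

*Proof.* Set $v_s:=0$ for $s>d$, and

$$v_s:=q(d+1-s)+(1-q)v_{s+1}\qquad(s\le d).$$

Then $0\le v_s\le d+1-s$ for $s\le d+1$. Put $z_s:=s+v_s$ and $L:=N-v_1$.

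In a step from slot $s$, the coordinate $z$ of the particle increases, modulo $L$, by $1$ plus an *increment*. For $s>d$, including $s=N$, the increment is $0$. For $s\le d$, it is $d+1-s-v_s$ if the particle takes the shortcut and $v_{s+1}-v_s$ otherwise. By the definition of $v_s$, the increments are martingale differences. Let $\Delta_s$ be their sum over the round.

Call a sojourn in the slots $1,\dots,d$ a *passage*. A complete or partial passage contains at most one shortcut, and its increments sum to a number in $[-d,d]$. Successive entries into slot $1$ are at least $N-d$ steps apart.

If $d<s\le N-d$, the particle makes exactly one passage in the round. This passage is complete and uses only the coins numbered $N+2-s,\dots,N+1-s+d$. Thus $\Delta_s=J-v_1$, where $J$ is the length of the shortcut, or $0$ if there is none. Since $\mathbb P(J=d)=q$ and $\mathbb P(J=0)=(1-q)^d$, the variance is at least $q(1-q)^d\ge c_1$.

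From each of the other $2d$ slots, the particle makes at most two passages, and they use only the first $2d$ and the last $d$ coins. This proves (a) and (b). In every case the shortcuts taken so far in the round have total length between $0$ and $2d$. So, at any given step, at most $2d+1$ starting slots contribute to a given slot, which proves (d).

Two particles started in the same slot stay together until their first step from a slot $r\le d$, and that step occurs within the round. With probability $2pm(1-m)$ exactly one of them takes the shortcut. Their increments then differ by $d+1-r-v_{r+1}\ge1$. The difference of their accumulated increments is a martingale, so its expected absolute value cannot decrease afterwards. This proves (c). ∎

### C. Lyapunov Analysis

Put $M:=\lceil9(2d+1)^2/\delta^2\rceil$. Let $\psi$ be the $L$-periodic function with $\psi(u)=(u/L)(1-u/L)$ on $[0,L]$. For a probability vector $x$, define

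$$\hat x(l):=\sum_sx_se^{2\pi\mathrm ilz_s/L},\qquad F(x):=\sum_{l=1}^M|\hat x(l)|^2,$$

$$G(x):=\sum_{s,t}x_sx_t\,\psi(z_s-z_t),\qquad S(x):=\sum_sx_s^2.$$

Note that $0\le G\le1/4$ and $1/N\le S\le1$.

The Fejér kernel $\sum_{|l|\le M}(1-\frac{|l|}{M+1})e^{\mathrm il\alpha}$ is nonnegative and equals $M+1$ at $\alpha=0$. Evaluating it at $\alpha=2\pi(z_s-z_t)/L$ and summing with weights $x_sx_t$ gives $1+2F\ge(M+1)S$. Hence

$$F(x)<4\implies\max_sx_s\le\frac{\delta}{2d+1}. \tag{4}$$

The fluctuations of $F$ are governed by $S$. The role of $G$ is to supply a drift, also proportional to $S$, that compensates for them.

**Lemma 3.5.** *Let $x'$ result from $x$ after one round of the linear model, and write $S=S(x)$. For large $N$, all $a\in[0,1]$ and all $\theta\ge0$, with $\Phi:=F-aG$,*

$$\mathbb EF(x')\le F(x)+N^{-2}\big(-c_1F(x)+C_1\sqrt S\big), \tag{5}$$

$$\mathbb EG(x')\ge G(x)+N^{-2}\big(c_2\,mN\,S-C_2\big), \tag{6}$$

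$$\mathbb E\,e^{\theta(\Phi(x')-\mathbb E\Phi(x'))}\le\exp\big(C_3\theta^2S/N^2\big). \tag{7}$$

*Here $c_2=2p(1-\bar m)$, $C_2=64d^2$, and $C_1,C_3$ depend only on $d$ and $M$.*

*Proof.* Fix $1\le l\le M$ and let $\chi_s:=\mathbb E[e^{2\pi\mathrm il\Delta_s/L}\mid\text{coins}]$. Then $|\hat x'(l)|=|Z|$, where

$$Z:=\sum_sx_se^{2\pi\mathrm ilz_s/L}\chi_s.$$

Put $\beta:=2\pi^2l^2\sigma^2/L^2$, so that $c_1/N^2\le\beta\le1$ for large $N$. By Lemma 3.4(a) and Taylor's formula, $\mathbb E\chi_s=1-\beta+O(N^{-3})$ for $d<s\le N-d$. The other slots have $\mathbb E\chi_s=1+O(N^{-2})$ and total mass at most $\sqrt{2dS}$. Since $S\ge1/N$,

$$\mathbb EZ=(1-\beta)\hat x(l)+O(N^{-2}\sqrt S).$$

Also $|\chi_s-1|=O(1/N)$. By Lemma 3.4(b), each $\chi_s$ is independent of all but at most $9d^2$ of the others. Thus $\mathbb E|Z-\mathbb EZ|^2=O(S/N^2)$. Adding the squared modulus of the mean and summing over $l$ gives (5).

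Next, for two particles,

$$G(x')=\sum_{s,t}x_sx_t\,\mathbb E\big[\psi(z_s-z_t+\Delta_s-\Delta'_t)\mid\text{coins}\big]. \tag{8}$$

The variable $X=\Delta_s-\Delta'_t$ has mean zero and $|X|\le4d$. The function $\psi(u)+u^2/L^2$ is convex on $\mathbb R$, so Jensen's inequality gives

$$\mathbb E\psi(u+X)\ge\psi(u)-16d^2/L^2.$$

For $s=t$ we have $\psi(X)=|X|/L-X^2/L^2$, and Lemma 3.4(c) improves this bound by $2pm(1-m)/L$. Summing and using $N/2\le L\le N$ gives (6).

Finally, $\Phi(x')$ has the form (8) with $\psi$ replaced by $\sum_{l=1}^M\cos(2\pi lu/L)-a\psi(u)$. This function has Lipschitz constant $O(1/N)$. Let $I_k$ be the set of slots whose coin set in Lemma 3.4(b) contains the $k$th coin. Changing that coin changes $\Phi(x')$ by at most $b_k=(C/N)\sum_{s\in I_k}x_s$. Lemma 3.4(b) and the Cauchy–Schwarz inequality give $\sum_kb_k^2=O(S/N^2)$. Now (7) follows from (3). ∎

*Proof of Proposition 3.3.* Let $\nu$ be the first number of completed rounds after which $F\ge4$. Put $\Lambda:=mN$ and $n:=\lfloor cN^2e^{c\Lambda}\rfloor$. By (4) and Lemma 3.4(d), it suffices to show that $\mathbb P(\nu\le n)\le\frac12e^{-c\Lambda}$.

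Since $z_s/L=s/N+O(1/N)$, the initial vector has $\hat x(l)=O(1/N)$ for $1\le l\le M$. So initially $F\le1$ for large $N$.

Choose

$$a:=\frac{c_1}{2C_2},\qquad\kappa:=\frac{ac_2}{2C_3},\qquad\theta:=\kappa\Lambda.$$

Combining (5)–(7) gives

$$\log\mathbb E\,e^{\theta(\Phi(x')-\Phi(x))}\le\frac\theta{N^2}\Big(-c_1F(x)+\frac{c_1}2+C_1\sqrt S-\frac{ac_2\Lambda}2S\Big).$$

The last two terms sum to at most $C_1^2/(2ac_2\Lambda)$. Fix a constant $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ makes this at most $c_1/2$ and makes $\theta\ge2$.

*Case 1: $\Lambda\ge\Lambda_0$.* The function $W:=e^{\theta\Phi}$ satisfies

$$\mathbb EW(x')\le W(x)\exp\big(\theta c_1(1-F(x))/N^2\big).$$

If $F(x)\ge1$, the right side is at most $W(x)$. Otherwise $W(x)\le e^\theta$. Since $c_1\le1$ and $\theta\le N^2$ for large $N$, in both cases

$$\mathbb EW(x')\le W(x)+2\theta e^\theta/N^2.$$

Initially $W\le e^\theta$, and after round $\nu$ we have $W\ge e^{3\theta}$. Stopping at $\min\{\nu,n\}$ yields

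$$\mathbb P(\nu\le n)\le e^{-2\theta}\big(1+2\theta n/N^2\big).$$

For $c\le\min\{\kappa/2,1/8\}$, this is at most $e^{-\theta/2}(e^{-3\theta/2}+2c\theta e^{-\theta})\le\frac12e^{-c\Lambda}$.

*Case 2: $\Lambda<\Lambda_0$.* By (5), $\mathbb EF(x')\le F(x)+C_1/N^2$. Stopping as before gives

$$\mathbb P(\nu\le n)\le\tfrac14\big(1+C_1ce^{c\Lambda_0}\big),$$

which is at most $\frac12e^{-c\Lambda_0}$ if $c$ is small enough. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.3 with $\delta=1/(4d)$. On the event it describes, the network follows the linear model and $V\ge3/4$ for at least $cN^2e^{cmN}$ rounds. Each round lasts at least one unit of time. ∎

### D. Nonlinear Phase Update Rules

We compare a nonlinear rule with its linearization, using the same coins for both.

*Proof of Theorem 3.2.* Put $m:=H'(0)$ and $\bar m:=(1+m)/2$, and choose $B>|H''(0)|/(m(1-m))$. The two functions $1-m+me^{\pm Bz}-e^{\pm BH(z)}$ vanish at $0$ together with their first derivatives. Their second derivatives at $0$ are $B^2m(1-m)\mp BH''(0)>0$. Hence there is $\delta_0\in(0,1/2]$ such that

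$$0<H'(z)\le\bar m,\qquad e^{\pm BH(z)}\le1-m+me^{\pm Bz}\qquad(0\le z\le\delta_0). \tag{9}$$

Set

$$\eta:=\frac{e^{B\delta_0}-1}2,\qquad\delta:=\min\Big\{\frac1{2d},\frac{(1-\bar m)\eta}{2de^B}\Big\}.$$

Let $x$ be the gap vector of the network. Let $\tilde x$ follow the linear model of slope $m$, started from equal gaps and driven by the same coins. Write $x(I):=\sum_{s\in I}x_s$.

We claim that, as long as all entries of $\tilde x$ are at most $\delta$, the network stays ordered with positive gaps and

$$e^{Bx(I)}\le1+\eta+2e^B\tilde x(I)\quad\text{for every cyclic interval }I\text{ of slots}. \tag{10}$$

Initially $e^{Bx(I)}\le1+e^Bx(I)$ and $x(I)\le2\tilde x(I)$, so (10) holds.

Suppose the claim holds before a step. For $|I|\le d$, (10) gives $e^{Bx(I)}\le1+2\eta$, and so $x(I)\le\delta_0$. In particular $y_d\le\delta_0$, and by (9) the step preserves the order and the positivity of the gaps. The cyclic shift preserves (10), so only the effect of a pulse needs checking.

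The empty and full intervals are trivial. Otherwise, write $I=\{s+1,\dots,t\}$ cyclically, with distinct $s,t\in\{0,\dots,N-1\}$. Let $R:=\{1,\dots,d\}$, and use a superscript $+$ for values after the pulse.

*Case 1: $s,t\notin R$.* Neither side of (10) changes.

*Case 2: exactly one of $s,t$ lies in $R$.* If $t\in R$, put $I_0:=I\setminus\{1,\dots,t\}$. Then

$$x(I)=x(I_0)+y_t,\qquad x^+(I)=x(I_0)+H(y_t).$$

If $s\in R$, put $I_0:=I\cup\{1,\dots,s\}$. Then

$$x(I)=x(I_0)-y_s,\qquad x^+(I)=x(I_0)-H(y_s).$$

In both situations $I_0$ is a cyclic interval. By (9) and the definition of the linear model,

$$e^{Bx^+(I)}\le(1-m)e^{Bx(I_0)}+me^{Bx(I)},\qquad\tilde x^+(I)=(1-m)\tilde x(I_0)+m\tilde x(I).$$

Thus (10) is preserved.

*Case 3: $s,t\in R$ and $s<t$.* Here $I\subset R$ and $x^+(I)\le\bar mx(I)$. By convexity,

$$e^{Bx^+(I)}-1\le\bar m\big(e^{Bx(I)}-1\big)\le\bar m\big(\eta+2e^Bd\delta\big)\le\eta.$$

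*Case 4: $s,t\in R$ and $s>t$.* The complement of $I$ lies in $R$, so $\tilde x^+(I)\ge1-d\delta\ge1/2$. The right side of (10) then exceeds $e^B$.

This proves the claim. While (10) holds and $\max_s\tilde x_s\le\delta$, every gap of the network is at most $\delta_0$, so $V\ge1/2>\varepsilon$. The theorem now follows from Proposition 3.3, since $m>0$ is fixed and each round lasts at least one unit of time. ∎

## IV. Matching Upper Bounds

**Theorem 4.1.** *There is a constant $C$ such that the following hold for all large $N$.*

*(a) With rule $H_0$ and any initial state, $\mathbb E\mathbf T_0\le CN^2$.*

*(b) With rule $H_m$, $m\in[0,1/2]$, and any initial state, $\mathbb E\mathbf T_\varepsilon\le e^{CN}$.*

*(c) On the cycle ($d=1$), with rule $H_m$, $m\in[0,1/2]$, and the splay initial state, $\mathbb E\mathbf T_\varepsilon\le CN^2e^{CmN}$.*

We prove the three parts in turn.

### A. The Binary Rule

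Call $\varphi_j:=(t-\tau_j)\bmod1$ the *phase* of agent $j$. It changes only when $j$ receives a pulse. Under $H_0$, a pulse from $i$ gives the phase $\varphi_i$ to the agents $i+1,\dots,i+d$.

Say that there is a *wall* at $j$ if $\varphi_{j-1}\ne\varphi_j$, and let $K$ be the number of walls. Synchronization means $K=0$, and $K=1$ is impossible.

A pulse from $i$ affects only the walls in $\{i+1,\dots,i+d+1\}$. If this set contains no wall, none is created. If it contains one, that wall ends at $i+d+1$. If it contains several, at most one remains. So $K$ never increases.

**Lemma 4.2.** *From any state with $K\ge2$ walls, the number of walls decreases within time $C(N/K)^2$ with probability at least $c$.*

*Proof.* We observe the state only at the ends of instants. Call it *crowded* if two walls are within distance $d$ of each other.

First suppose there are walls at $j$ and $j'$ with $j<j'\le j+d$. Consider the event that $j-1$ sends a pulse at its next firing, while the other agents among $j-d-1,\dots,j'-1$ are quiet at their next two firings. It has probability at least $p(1-p)^{4d}$. On this event, by (F2), agent $j-1$ fires within one unit of time with both walls still in place. Its pulse decreases $K$.

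Now suppose the state is not crowded. Let $t_*$ be the first time at which it is crowded or $K$ has decreased. Before $t_*$, each block of agents between consecutive walls keeps its phase and has more than $d$ members.

A wall at $j$ makes one move per unit of time, when the block behind it fires. At that moment the agents in the block ahead have a common state $z$, and $z$ is the same at every move of this wall. There are two types of move.

- If $z\le1/2$, the receivers ahead do not fire. The wall goes to $i+d+1$, where $i$ is the largest sender among $j-d,\dots,j-1$. It stays at $j$ if there is no such sender.
- If $z>1/2$, the receivers ahead fire too. The wall goes to the first $j^*\ge j$ such that $j^*-d,\dots,j^*-1$ are all quiet.

The next wall does not move at that instant, since the block behind it has a different phase. So the description is exact unless the wall comes within distance $d$ of the next one, or another pair of walls does so. In either event $t_*$ has occurred.

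Each move uses fresh coins. Completing the moves with auxiliary coins from time $t_*$ on, we can therefore couple any two consecutive walls with independent random walks until $t_*$. There are only two step laws. They depend only on $p$ and $d$, and both have positive finite variance.

Call a pair of consecutive walls *separating* if the rear wall has a strictly smaller mean step than the front wall. As there are at most two means, two successive pairs cannot both be separating. So at least $K/2$ pairs are not separating, and one of them is at distance at most $2N/K$.

For this pair, the change in distance between the two walks after $n$ units of time is a sum of $n$ i.i.d. variables. Their law is one of at most four, and it has nonpositive mean and positive finite variance. By the central limit theorem, there are constants $n_0$ and $c$ such that the sum is at most $-\sqrt n$ with probability at least $c$ whenever $n\ge n_0$.

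Take $n=\max\{n_0,\lceil4N^2/K^2\rceil\}$. Then $t_*\le n$ with probability at least $c$. Together with the crowded case, this proves the lemma. ∎

*Proof of Theorem 4.1(a).* By Lemma 4.2 and the restart argument, the expected time spent with exactly $K$ walls is at most $C(N/K)^2$. Sum over $K\ge2$. ∎

### B. Arbitrary Slope and Initial State

*Proof of Theorem 4.1(b).* Label the agents $0,\dots,N-1$. First consider the modified network in which the agents $N-d,\dots,N-1$ never send. Every pulse then goes from a smaller label to a larger one. Agent $0$ receives none, and every $j\ge1$ has an in-neighbor $i<j$ that can send.

Let $e_j$ be the circular distance between $\tau_j$ and $\tau_0$. It changes only when $j$ receives a pulse. By (F1), a pulse from $i$ to $j$ gives

$$e_j^+\le e_i+m(e_i+e_j)\le\tfrac32e_i+\tfrac12e_j. \tag{11}$$

Consider a time interval of length $1$. Write $e_j$, $e'_j$ and $E_j$ for the initial, final and largest values of this distance. Put

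$$U_j:=3\sum_{\max\{0,j-d\}\le i<j}E_i.$$

By (11), after $k$ pulses the distance of agent $j$ is at most $2^{-k}e_j+U_j$. Let $\Omega_j$ be the event that $j$ receives a pulse in the interval. Then

$$E_j\le e_j+U_j,\qquad e'_j\le\big(1-\tfrac12\mathbf 1_{\Omega_j}\big)e_j+U_j. \tag{12}$$

For $j\ge1$, we have $\mathbb P(\Omega_j)\ge b:=p(1-p)^{2d}$ from any state. Indeed, by (F2) it suffices that the in-neighbor $i$ above sends at its next firing, while the in-neighbors of $i$ are quiet at their next two.

Put $\gamma:=b/(24d)$ and $\Psi:=\sum_j\gamma^je_j\le1$. Then $\sum_j\gamma^jU_j\le(b/8)\sum_j\gamma^jE_j$. The first inequality in (12) gives $\sum_j\gamma^jE_j\le2\Psi$. The second then gives

$$\mathbb E\Psi'\le(1-b/4)\Psi,$$

where $\Psi'$ is the value at the end of the interval. Since $V\le2\gamma^{-N}\Psi$, the modified network has $V\le\varepsilon$ at time $n=\lceil CN\rceil$ with probability at least $1/2$.

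In the original network, the agents $N-d,\dots,N-1$ are all quiet at their next $2n$ firings with probability $(1-p)^{2dn}$. Conditioned on this event, by (F2), the network evolves as the modified one up to time $n$. The restart argument gives $\mathbb E\mathbf T_\varepsilon\le2n(1-p)^{-2dn}\le e^{CN}$. ∎

### C. Small Slopes on the Cycle

In this subsection $d=1$. We first bound the time needed to enter a half circle, and then the time needed to synchronize from there.

**Lemma 4.3.** *Let $m\le p/32$ and let $N$ be large. From any ordered state, the expected time until $V<1/2$ is at most $CN^2e^{CmN}$.*

*Proof.* The linear model is exact until some gap exceeds $1/2$, and at that point $V<1/2$. Until then each round lasts at most $3/2$, because each agent receives at most one pulse per round and is set back by at most $1/2$.

Put $u:=16m+1/N<p$ and $n:=\lceil16N/u\rceil\le16N^2$. Let $\Omega_*$ be the event that no gap of the linear model exceeds $1/2$ during $n$ rounds. By the restart argument, it suffices to prove that $\mathbb P(\Omega_*^c)\ge ce^{-CmN}$.

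Start a particle with law $x$ at a position in $\{1,\dots,N\}$. Start a *tracer* at position $N$. The tracer moves like a particle, except that it always takes the shortcut when it is in slot $1$ and a pulse is sent. Record both positions in $\mathbb Z$, so that a step adds $2$ if a shortcut is taken and $1$ otherwise.

Let $Y$ be the position of the tracer minus that of the particle. Initially $0\le Y_0\le N-1$. A step decreases $Y$ by at most $1$ and cannot decrease it when $Y=0$. So its value $Y_*$ after $n$ rounds is nonnegative.

Let $A$, $A'$ and $A_0$ count the steps that begin with the tracer, the particle, and both of them in slot $1$, respectively. Neither can skip a position congruent to $1$ modulo $N$. Hence

$$n\le A\le2n,\qquad A-A'\le Y_*/N+2.$$

Define a law $\mathbb Q$ by lowering the pulse probability to $p-u$ at the steps that begin with the tracer in slot $1$. Under $\mathbb Q$,

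$$\begin{aligned}\mathbb E(Y_*-Y_0)&=(p-u)\mathbb EA-(1-m)\big(p\,\mathbb EA'-u\,\mathbb EA_0\big)\\&\le(m-u)\mathbb EA+u\,\mathbb EA_0+\mathbb EY_*/N+2.\end{aligned}$$

Since $Y_*\ge0$, it follows that

$$u\,\mathbb E_{\mathbb Q}(A-A_0)\le2mn+2N.$$

The path of the tracer and the event $\Omega_*$ are determined by the coins. On $\Omega_*$, the particle is in slot $1$ with conditional probability at most $1/2$ at every step. Thus $\mathbb E[A-A_0\mid\text{coins}]\ge n/2$ on $\Omega_*$. As $A\ge A_0$ always,

$$\mathbb Q(\Omega_*)\le\frac{4m}u+\frac{4N}{un}\le\frac12.$$

At most $2n$ coins are altered, and each is selected before it is drawn. Therefore

$$\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]\le\Big(1+\frac{u^2}{p(1-p)}\Big)^{2n}\le Ce^{CmN}.$$

The Cauchy–Schwarz inequality gives $\frac14\le\mathbb Q(\Omega_*^c)^2\le Ce^{CmN}\,\mathbb P(\Omega_*^c)$, as required. ∎

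**Lemma 4.4.** *Let $m\le1/2$ and let $N$ be large. From any state with $V<1/2$, we have $\mathbb E\mathbf T_\varepsilon\le CN$.*

*Proof.* Lift the states to real clocks $h_j\equiv\tau_j\pmod1$ with $\max h-\min h<1/2$. The clocks run at unit rate and are not reset at firings. A pulse from $j-1$ replaces $h_j$ by $mh_j+(1-m)h_{j-1}$. So the spread never increases, and $\min h$ never jumps down.

Call the firings at one integer clock value a *wave*. Waves do not overlap, and each agent fires exactly once in each complete wave. From any moment, the next $n$ complete waves end within time $n+2$.

Put $g_j:=h_{j-1}-h_j$, and let

$$D:=\sum_j\max\{g_j,0\}=\sum_j\max\{-g_j,0\}.$$

Then $V\le D\le N$. A pulse from $j-1$ replaces $(g_j,g_{j+1})$ by $(mg_j,\;g_{j+1}+(1-m)g_j)$.

Suppose a wave begins with $D=D_0>0$. Independently place a *positive* and a *negative* marker, at site $j$ with probabilities $\max\{g_j,0\}/D_0$ and $\max\{-g_j,0\}/D_0$ respectively. When $j-1$ fires, a marker at $j$ makes a *trial*: if a pulse is sent, it moves to $j+1$ with probability $1-m$. The trials of each marker are thus independent, with success probability $q=p(1-m)\in[p/2,p]$. Kill the positive marker as soon as its site has $g_j\le0$, and the negative marker as soon as its site has $g_j\ge0$.

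The positive part of a sum is at most the sum of the positive parts. So induction over the firings gives

$$\max\{g_j,0\}\le D_0\,\mathbb P(\text{the positive marker is alive at }j\mid\text{coins}),$$

and likewise for the negative marker. The markers are independent given the coins. Hence the value $D_n$ after $n$ waves satisfies

$$\mathbb ED_n^2\le D_0^2\,\mathbb P(\text{both markers are alive after }n\text{ waves}). \tag{13}$$

While both are alive, they never share a site and they move one at a time. Their displacements therefore differ by less than $N$.

When the live positive marker moves from $j$, we have $g_j>0$, so agent $j$ has not yet fired in the current wave. The marker thus gets another trial in that wave, and it continues until its first failure. When the live negative marker moves from $j$, agent $j$ has already fired. That marker gets exactly one trial per wave.

Extend both sequences of trials independently after death. If both markers survive $n$ waves, the positive one has moved by the number of its successes before its $n$th failure. The negative one has moved by the number of its successes in $n$ trials. These counts have means $nq/(1-q)$ and $nq$, and variances $O(n)$.

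For $n=\lceil8N/p^2\rceil$ the means differ by at least $2N$. By Chebyshev's inequality, the probability in (13) is then at most $C/N$. After $k$ blocks of $n$ waves, we obtain

$$\mathbb P(V>\varepsilon)\le\varepsilon^{-2}N^2(C/N)^k.$$

The expected number of blocks needed is therefore bounded, and each block lasts $O(N)$. ∎

*Proof of Theorem 4.1(c).* For $m\le p/32$, combine Lemmas 4.3 and 4.4. For $m>p/32$, part (b) gives $\mathbb E\mathbf T_\varepsilon\le e^{CN}\le e^{(32C/p)mN}$. ∎

### D. Comparison of the Slopes

Let $\mathcal T(N,m)$ be the supremum of $\mathbb E\mathbf T_\varepsilon$ over all initial states, for the rule $H_m$ on $\mathcal G_{N,d}$. Since $\mathbf T_\varepsilon\le\mathbf T_0$, Theorems 3.1 and 4.1 give the following.

**Corollary 4.5.** *Fix $p$, $d$ and $\varepsilon$, and let $N\to\infty$.*

1. *$\mathcal T(N,0)=\Theta(N^2)$, and no slope $m=m(N)\in[0,1/2]$ improves on this by more than a constant factor.*
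2. *For each fixed $m\in(0,1/2]$, $\mathcal T(N,m)=e^{\Theta(N)}$.*
3. *For $m=m(N)\in[0,1/2]$, the expected sync-time from the splay state is polynomially bounded only if $m=O(\log N/N)$. On the cycle, this condition is also sufficient.*

## V. Conclusion

On cycle and $d$-regular digraphs with fixed $p$ and $d$, the $\exp(O(N^3))$ guarantee of [1] for the rule $H_0$ improves to order $N^2$ and no further. Every fixed slope in $(0,1/2]$ has exponential worst-case expected time. An exponential lower bound also holds for every fixed rule that maps $0$ to $0$ and is $C^2$ near $0$ with slope in $(0,1)$. On these networks, the worst-case advantage of binary resetting is therefore exponential.

Two questions are not settled here. First, the upper bound $CN^2e^{CmN}$ is proved only on the cycle and from ordered states. We do not know whether it holds for every $d$ and every initial state. Second, the simulations of [1] average over independent uniform initial phases, and our lower bounds do not determine that average.
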